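# A Short Convergence Proof for the Ulm-like Cayley Transform Method for Inverse Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Shen and Li proved that their Ulm-like Cayley transform method converges locally and R-quadratically when the prescribed eigenvalues are distinct and the Jacobian matrix at the solution is invertible. We give a short, self-contained proof of their theorem, including both of its error estimates. The proof estimates no eigenvector errors and uses no matrix exponential or logarithm. It rests on one weighted error $e_k$, which satisfies $e_{k+1}\le 25e_k^2$ whenever $e_k\le 1/2$.*

**Keywords.** *inverse eigenvalue problem, Ulm's method, Cayley transform, residual, quadratic convergence.*

## 1 Introduction

Given real symmetric $n\times n$ matrices $A_1,\dots,A_n$, put

$$A(\mathbf c)=\sum_{i=1}^n c_iA_i\quad\text{for each }\mathbf c\in\mathbb R^n,$$

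and write $\lambda_1(\mathbf c)\le\dots\le\lambda_n(\mathbf c)$ for the eigenvalues of this matrix. The inverse eigenvalue problem (IEP) with data $\lambda_1^*\le\dots\le\lambda_n^*$ asks for a vector $\mathbf c^*$ satisfying

$$\lambda_i(\mathbf c^*)=\lambda_i^*\quad\text{for each } i=1,\dots,n. \tag{1.1}$$

Applications are surveyed in [3].

The Cayley transform method of Friedland, Nocedal and Overton [5] updates, along with $\mathbf c^k$, an orthogonal matrix $P_k$ of approximate eigenvectors. Each step solves an approximate Jacobian equation, and Bai, Chan and Morini [2] showed that an inexact solution suffices. Shen and Li [10] removed this equation altogether by updating an approximate inverse $B_k$ of the approximate Jacobian $J_k$, as in Ulm's method [12]. They proved local R-quadratic convergence for distinct eigenvalues and an invertible Jacobian at $\mathbf c^*$. Shen, Li and Jin [11] later treated multiple eigenvalues.

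The proof in [10] follows the distance from $P_k$ to an exact eigenvector matrix $Q_*$ of $A(\mathbf c^*)$. It imports three lemmas: a Lipschitz bound for eigenvectors, a bound for Rayleigh quotients in terms of eigenvector errors, and a bound for the logarithm of $P_k^TQ_*$. It then compares the Cayley step with that logarithm and proves three estimates by simultaneous induction, bounding $J_k^{-1}$ at every step. Eigenvector errors also drive the analysis of the globalized method of Ling and Xu [9]. Cayley-free algorithms, going back to Aishima [1], dispense with the logarithm, but their recent analysis in [4] still follows the errors in the computed vectors.

The aim of this paper is to prove the theorem of Shen and Li without estimating such errors. Two changes make this possible.

First, we measure $P_k$ by the residual $P_k^TA(\mathbf c^*)P_k-\operatorname{diag}(\lambda_1^*,\dots,\lambda_n^*)$. Its diagonal is automatically of second order, and the Cayley step cancels its off-diagonal part to first order. Thus the step never has to be compared with an exact rotation.

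Second, we weight the errors by the size of $B_k$. It is then enough to know that the weight grows by a bounded factor in one step, which is immediate from the update formula. No bound on $J_k^{-1}$ is needed for $k\ge1$, and the induction reduces to one scalar inequality.

Section 2 recalls the method. Section 3 contains the proof, followed by an account of the ingredients taken from earlier work. Since the algorithm is unchanged, we refer to [10] for numerical experiments.

## 2 Ulm-like Cayley transform method

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf B(\mathbf c,\delta)$ for the ball with centre $\mathbf c$ and radius $\delta$. The vector of diagonal entries of a matrix $S$ is $\mathbf d(S)$. We freely use the orthogonal invariance of $\|\cdot\|_F$ and the inequalities

$$\|S\|\le\|S\|_F,\qquad \|\mathbf d(S)\|\le\|S\|_F,\qquad \|XSZ\|_F\le\|X\|\,\|S\|_F\,\|Z\|.$$

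The only perturbation theorem we quote is Weyl's inequality [6, §8.1]: the $i$th smallest eigenvalues of two real symmetric matrices $S$ and $S'$ differ by at most $\|S-S'\|$.

Fix a solution $\mathbf c^*$ of (1.1), and set $\boldsymbol\lambda^*=(\lambda_1^*,\dots,\lambda_n^*)^T$ and $\Lambda=\operatorname{diag}(\lambda_1^*,\dots,\lambda_n^*)$. Except in Remark 3.2, the $\lambda_i^*$ are assumed distinct. Let $\mathbf q_1(\mathbf c),\dots,\mathbf q_n(\mathbf c)$ be orthonormal eigenvectors of $A(\mathbf c)$ for $\lambda_1(\mathbf c),\dots,\lambda_n(\mathbf c)$, with arbitrary signs. The Jacobian matrix is given by

$$[J(\mathbf c)]_{ij}=\mathbf q_i(\mathbf c)^TA_j\mathbf q_i(\mathbf c).$$

Below, $\mathbf p_i^k$ is the $i$th column of $P_k$, and $J_k$ is the matrix with entries $[J_k]_{ij}=(\mathbf p_i^k)^TA_j\mathbf p_i^k$.

**Algorithm 1: Ulm-like Cayley transform method** [10, Algorithm 3]

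1. Choose $\mathbf c^0\in\mathbb R^n$ and set $P_0=[\mathbf q_1(\mathbf c^0),\dots,\mathbf q_n(\mathbf c^0)]$, so that $J_0=J(\mathbf c^0)$. Choose $B_0\in\mathbb R^{n\times n}$ with
$$\|I-B_0J(\mathbf c^0)\|\le\mu. \tag{2.1}$$

2. For $k=0,1,\dots$, carry out the following steps.

   (a) Set
   $$\mathbf c^{k+1}=\mathbf c^k-B_k(J_k\mathbf c^k-\boldsymbol\lambda^*). \tag{2.2}$$

   (b) Let $Y_k$ be the skew-symmetric matrix with
   $$[Y_k]_{ij}=\frac{(\mathbf p_i^k)^TA(\mathbf c^{k+1})\mathbf p_j^k}{\lambda_j^*-\lambda_i^*}\quad\text{for } i\ne j. \tag{2.3}$$

   (c) Set $P_{k+1}=P_kU_k$, where $U_k=(I+\frac12Y_k)(I-\frac12Y_k)^{-1}$.

   (d) Set
   $$B_{k+1}=2B_k-B_kJ_{k+1}B_k. \tag{2.4}$$

**Remark 2.1.** If $Y$ is skew-symmetric, then $\|(I-\frac12Y)\mathbf x\|^2=\|\mathbf x\|^2+\frac14\|Y\mathbf x\|^2$. Hence $I-\frac12Y$ has an inverse of norm at most $1$. The matrices $I\pm\frac12Y$ commute and are transposes of each other, so $(I+\frac12Y)(I-\frac12Y)^{-1}$ is orthogonal. Thus every step is well defined and every $P_k$ is orthogonal. Also, by the definition of $J_k$,

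$$J_k\mathbf v=\mathbf d\big(P_k^TA(\mathbf v)P_k\big)\quad\text{for each }\mathbf v\in\mathbb R^n. \tag{2.5}$$

## 3 Convergence analysis

Fix constants $0<\gamma\le\alpha$ such that

$$|\lambda_i^*-\lambda_j^*|\ge\gamma\quad\text{for } i\ne j,\qquad \|A(\mathbf v)\|_F\le\alpha\|\mathbf v\|\quad\text{for each }\mathbf v\in\mathbb R^n,$$

and define the residual

$$R_k=P_k^TA(\mathbf c^*)P_k-\Lambda.$$

We begin with two elementary lemmas. The first says that the diagonal of the residual is of second order.

**Lemma 3.1.** *For each $k\ge0$, one has $\|\mathbf d(R_k)\|\le\|R_k\|_F^2/\gamma$.*

*Proof.* Fix $i$ and put $N=A(\mathbf c^*)-\lambda_i^*I$. Each eigenvalue $t$ of $N$ satisfies $t=0$ or $|t|\ge\gamma$, and so $|t|\le t^2/\gamma$. Expanding $\mathbf p_i^k$ in an orthonormal eigenbasis of $N$ gives

$$|[R_k]_{ii}|=|(\mathbf p_i^k)^TN\mathbf p_i^k|\le\|N\mathbf p_i^k\|^2/\gamma.$$

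The vector $N\mathbf p_i^k$ is the $i$th column of $A(\mathbf c^*)P_k-P_k\Lambda=P_kR_k$. Summing over $i$ gives $\|\mathbf d(R_k)\|\le\sum_i|[R_k]_{ii}|\le\|R_k\|_F^2/\gamma$. $\square$

**Lemma 3.2.** *Let $Y,S\in\mathbb R^{n\times n}$ with $Y$ skew-symmetric. Put $U=(I+\frac12Y)(I-\frac12Y)^{-1}$ and $K=YS-SY$. Then*

$$\|USU^T-S\|_F\le2\|Y\|\,\|S\|_F\quad\text{and}\quad\|USU^T-S-K\|_F\le\|Y\|\,\|K\|_F.$$

*Proof.* Let $W=(I-\frac12Y)^{-1}$, so that $\|W\|\le1$ and $W-I=\frac12YW$. Then

$$USU^T-S=W\big[(I+\tfrac12Y)S(I-\tfrac12Y)-(I-\tfrac12Y)S(I+\tfrac12Y)\big]W^T=WKW^T.$$

This gives the first inequality. The second follows from $WKW^T-K=(W-I)KW^T+K(W-I)^T$. $\square$

Now define the weight $w_k=\max\{1,\alpha\|B_k\|\}/\gamma$ and the error

$$e_k=\max\big\{\|I-B_kJ_k\|,\ \ w_k\alpha\|\mathbf c^k-\mathbf c^*\|,\ \ w_k\|R_k\|_F\big\}.$$

The next lemma is the core of the proof. It requires no invertibility assumption.

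**Lemma 3.3.** *If $e_k\le\frac12$, then $e_{k+1}\le25e_k^2$.*

*Proof.* We omit the index $k$ and write $+$ for the index $k+1$. By definition,

$$\|I-BJ\|\le e,\qquad \alpha\|\mathbf c-\mathbf c^*\|\le\frac ew,\qquad \|R\|_F\le\frac ew,\qquad 1\le\gamma w,\qquad \alpha\|B\|\le\gamma w.$$

*The iterate.* By (2.5), $J\mathbf c^*-\boldsymbol\lambda^*=\mathbf d(R)$. Hence (2.2) reads

$$\mathbf c^+-\mathbf c^*=(I-BJ)(\mathbf c-\mathbf c^*)-B\,\mathbf d(R). \tag{3.1}$$

Lemma 3.1 gives $\|\mathbf d(R)\|\le e^2/(\gamma w^2)$, and therefore

$$\|\mathbf d(R)\|\le\frac{e^2}{w}\quad\text{and}\quad\alpha\|\mathbf c^+-\mathbf c^*\|\le\frac{2e^2}{w}. \tag{3.2}$$

*The residual.* Put $\Delta=P^TA(\mathbf c^+-\mathbf c^*)P$, so that $\|\Delta\|_F\le2e^2/w\le e/w$. By (2.3), the matrix $K=Y\Lambda-\Lambda Y$ is the off-diagonal part of $P^TA(\mathbf c^+)P=\Lambda+R+\Delta$. Consequently,

$$\|K\|_F\le\frac{2e}{w},\qquad \|Y\|\le\frac{\|K\|_F}{\gamma}\le\frac{2e}{\gamma w},\qquad \|R-K\|_F\le\|\mathbf d(R)\|+\|\Delta\|_F\le\frac{3e^2}{w}.$$

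Since $P_+=PU$, we have $UR_+U^T=(R-K)-(U\Lambda U^T-\Lambda-K)$. Lemma 3.2 with $S=\Lambda$ yields

$$\|R_+\|_F\le\frac{3e^2}{w}+\frac{2e}{\gamma w}\cdot\frac{2e}{w}\le\frac{7e^2}{w}. \tag{3.3}$$

*The approximate inverse.* Let $\mathbf v\in\mathbb R^n$ and $S=P^TA(\mathbf v)P$. By (2.5) and Lemma 3.2,

$$\|(J_+-J)\mathbf v\|\le\|U^TSU-S\|_F=\|S-USU^T\|_F\le2\alpha\|Y\|\,\|\mathbf v\|.$$

Thus $T=I-BJ_+$ satisfies $\|T\|\le e+2\alpha\|B\|\,\|Y\|\le5e$. By (2.4),

$$B_+=(I+T)B\quad\text{and}\quad I-B_+J_+=T^2. \tag{3.4}$$

Hence $w_+\le(1+5e)w\le\frac72w$ and $\|I-B_+J_+\|\le25e^2$. Together with (3.2) and (3.3), this gives

$$e_+\le\max\big\{25,\ \tfrac72\cdot2,\ \tfrac72\cdot7\big\}\,e^2=25e^2.\qquad\square$$

We can now prove the theorem of Shen and Li [10, Theorem 3.1].

**Theorem 3.1.** *Assume that $\lambda_1^*,\dots,\lambda_n^*$ are distinct and that $J(\mathbf c^*)$ is invertible. Then there are $\tau\in(0,1]$ and $\delta\in(0,\tau)$ with the following property. For every $\mu\in[0,\delta]$, every $\mathbf c^0\in\mathbf B(\mathbf c^*,\delta)$ and every $B_0$ satisfying (2.1), the iterates of Algorithm 1 satisfy*

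$$\|\mathbf c^k-\mathbf c^*\|\le\tau\Big(\frac\delta\tau\Big)^{2^k}\quad\text{and}\quad\|I-B_kJ_k\|\le\tau\Big(\frac\delta\tau\Big)^{2^k}\quad\text{for each }k\ge0. \tag{3.5}$$

*In particular, $\mathbf c^k\to\mathbf c^*$.*

*Proof.* As $\mathbf c\to\mathbf c^*$, Weyl's inequality gives $\lambda_i(\mathbf c)\to\lambda_i^*$. Every limit point of the unit vectors $\mathbf q_i(\mathbf c)$ is therefore a unit eigenvector of $A(\mathbf c^*)$ for the simple eigenvalue $\lambda_i^*$, and so equals $\pm\mathbf q_i(\mathbf c^*)$. Since signs do not affect $J$, we get $J(\mathbf c)\to J(\mathbf c^*)$. Hence there are $\delta_0,\beta>0$ such that $J(\mathbf c)$ is invertible and $\|J(\mathbf c)^{-1}\|\le\beta$ on $\mathbf B(\mathbf c^*,\delta_0)$. Set

$$L=(1+\sqrt n)\,\frac\alpha\gamma\,\max\{1,2\alpha\beta\}\ge1,\qquad \tau=\frac1{25L^2}, \tag{3.6}$$

and take any $\delta$ with $0<\delta<\min\{\delta_0,\tau\}$.

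Let $\mu$, $\mathbf c^0$ and $B_0$ be as in the statement. Then (3.5) holds for $k=0$ by hypothesis. Moreover, $\|B_0\|\le\|B_0J_0\|\,\|J_0^{-1}\|\le2\beta$, and

$$R_0=P_0^TA(\mathbf c^*-\mathbf c^0)P_0+\operatorname{diag}\big(\lambda_i(\mathbf c^0)-\lambda_i^*\big).$$

Weyl's inequality gives $\|R_0\|_F\le(1+\sqrt n)\alpha\delta$. Thus $e_0\le L\delta<\frac12$, and Lemma 3.3 yields

$$e_1\le25L^2\delta^2=\tau(\delta/\tau)^2.$$

Since $\tau\le\frac1{25}$, the same lemma shows that $e_k\le\tau$ implies $e_{k+1}\le e_k^2/\tau$. By induction, $e_k\le\tau(\delta/\tau)^{2^k}$ for each $k\ge1$. Finally, $w_k\alpha\ge\alpha/\gamma\ge1$, so both left-hand sides in (3.5) are at most $e_k$. $\square$

**Remark 3.1.** Several ingredients of the proof are known.

- The splitting (3.1) and the squaring identity in (3.4) are standard for Ulm-type methods, and both are used in [10].
- Lemma 3.1 is a residual bound for Rayleigh quotients of the classical Kato–Temple type (cf. [8]). The identity behind Lemma 3.2 is routine algebra of the Cayley transform.
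- Measuring progress by the distance to a diagonal matrix is familiar from Jacobi's method [6, Chapter 8].
- Multiplying an error by the norm of an inverse is familiar from Kantorovich's analysis of Newton's method [7].

The contribution here is the choice of $e_k$, which combines these ingredients into the closed inequality of Lemma 3.3.

**Remark 3.2.** The argument adapts to repeated eigenvalues. Let $\gamma$ bound only the nonzero differences $|\lambda_i^*-\lambda_j^*|$ from below, and modify (2.3) by setting $[Y_k]_{ij}=0$ whenever $\lambda_i^*=\lambda_j^*$. Let $D_k$ be the part of $R_k$ in these positions. For such $i,j$, the expansion in Lemma 3.1 and the Cauchy–Schwarz inequality give

$$|[R_k]_{ij}|=|(\mathbf p_i^k)^TN\mathbf p_j^k|\le\|N\mathbf p_i^k\|\,\|N\mathbf p_j^k\|/\gamma.$$

The two vectors on the right are columns $i$ and $j$ of $P_kR_k$. Squaring and summing gives $\|\mathbf d(R_k)\|\le\|D_k\|_F\le\|R_k\|_F^2/\gamma$.

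In Lemma 3.3, $K$ is now the part of $R+\Delta$ in the remaining positions. So $\|R-K\|_F\le\|D\|_F+\|\Delta\|_F\le3e^2/w$, and the rest of that proof is unchanged. Consequently, given $\beta>0$, $\tau$ from (3.6) and $0\le\mu\le\delta<\tau$, the estimates (3.5) hold for every start satisfying $\|\mathbf c^0-\mathbf c^*\|\le\delta$, (2.1) and $\|J_0^{-1}\|\le\beta$. Here the bound on $J_0^{-1}$ is an assumption.

Quadratic convergence for multiple eigenvalues was already obtained in [11], under nonsingularity of the relative generalized Jacobian matrices at the solution. Our description of that paper relies on its abstract, and we do not compare the two sets of hypotheses.
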